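\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\dloc}{\delta_{\mathrm{loc}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spr}{spr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower Bounds for Finding Short Paths\\ on Polytopes by a Single Shadow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brunsch and R\"oglin connect two given vertices of a polytope $P=\{x\in\RR^n: Ax\le b\}$, $A\in\RR^{m\times n}$, by following one random two-dimensional shadow of~$P$. They bound the expected length of this path by $O(mn^2/\delta^2)$, where $\delta$ is a flatness parameter. For non-degenerate polytopes, with $\delta$ measured at the vertices of~$P$, we show that the expected length is $O(n^{5/2}/\delta^2)$, and we give a matching lower bound: for all $n\ge14$ and $\delta\le c/n$, where $c>0$ is a constant, there is a polytope (with exponentially many facets) on which \emph{every} shadow path between two particular vertices has length $\Omega(n^{5/2}/\delta^2)$. In this range no other choice of the shadow improves the worst case by more than a constant factor, although the diameter is at most nearly linear in~$1/\delta$.

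If $\delta$ is measured over all bases of~$A$, then the upper bound remains valid, and we show that the exponent of $\delta$ is still optimal for the algorithm of Brunsch and R\"oglin: its expected path length admits no bound of the form $f(n)\,m^{O(1)}/\delta^{2-\e}$.
\end{abstract}

\section{Introduction}

Let $x_1$ and $x_2$ be vertices of a polytope $P=\{x\in\RR^n: Ax\le b\}$, where $A\in\RR^{m\times n}$. A simple way to connect them is to pick objectives $w_1$ and $w_2$ that are uniquely maximized at $x_1$ and $x_2$, and to follow the optimal vertex while the objective moves along the segment $[w_1,w_2]$. We call the result a \emph{shadow path}, since it projects to the boundary of the shadow of $P$ in the plane spanned by $w_1$ and~$w_2$. Brunsch and R\"oglin~\cite{BR} choose $w_1$ and $w_2$ at random and obtain a path of expected length $O(mn^2/\delta^2)$. Following them, we call their method the \emph{shadow vertex algorithm}. We ask how far their bound can be improved, either by a better analysis or by a better choice of the two objectives.

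There are two versions of the parameter~$\delta$. Given $n$ linearly independent rows of~$A$, consider the sine of the angle between one of them and the span of the others. The \emph{global} parameter $\delta(A)$ is the smallest such sine. For a non-degenerate polytope, the \emph{local} parameter $\dloc(P)\ge\delta(A)$ is the smallest such sine among sets of rows that are tight at a vertex. The introduction of~\cite{BR} describes the local parameter, and the formal definition there is the global one. The names are from~\cite{DH}.

\paragraph{Related work}
Bonifas et al.~\cite{BDEHN} bounded the diameter of $P$ in terms of the sub-determinants of~$A$, and the analysis in~\cite{BR} gave a constructive bound of this kind. Brunsch, Gro{\ss}wendt, and R\"oglin~\cite{BGR} extended it to optimization, again with quadratic dependence on~$1/\delta$. Dadush and H\"ahnle~\cite{DH} then found paths of expected length $O(\frac{n^2}{\delta}\log\frac n\delta)$ for $\delta=\dloc(P)$. They move the objective along three segments, so their paths need not be shadow paths. Applied to a single segment, their intersection bound \cite[Theorem~10]{DH} yields a shadow path of length $O(n^3/\delta^2)$, for a distribution different from that of~\cite{BR}.

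On the negative side, products of regular polygons have diameter $\Omega(n/\delta)$. Black and Criado~\cite{BC} study projections to uniformly random planes and give an example with $\Theta(n^{3/2}/\delta)$ shadow vertices in expectation. Shadows of exponential size arise from deformed products; see Amenta and Ziegler~\cite{AZ}. Black~\cite{Black} showed that all shadow paths between two vertices can be exponentially long, by cutting a polytope until two of its normal cones are sufficiently thin. Black and Xue~\cite{BX} proved such a bound for all coherent monotone paths. These exponential bounds come without estimates for~$\delta$. We are not aware of an earlier lower bound stated in terms of $\delta$ that is superlinear in~$1/\delta$.

\paragraph{Our contribution}
We first sharpen the upper bound for the unchanged algorithm. As $m\ge n$, the gain over~\cite{BR} is at least a factor of~$\sqrt n$.

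\begin{theorem}\label{thm:upper}
Let $P\subseteq\RR^n$ be non-degenerate, not necessarily bounded, and let $\dloc(P)\ge\delta$. Between any two vertices of~$P$, the shadow vertex algorithm computes a path of expected length $O(n^{5/2}/\delta^2)$.
\end{theorem}

Our main result matches this bound. It holds even if the objectives are chosen with full knowledge of the polytope.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for all $n\ge14$ and $0<\delta\le c/n$ there is a bounded non-degenerate polytope $P\subseteq\RR^n$ with $\dloc(P)\ge\delta$ and with two vertices between which every shadow path has length at least $c\,n^{5/2}/\delta^2$.
\end{theorem}

In this range of $n$ and $\dloc$, the random choice of Brunsch and R\"oglin is therefore worst-case optimal, up to a constant factor, among all methods that use one shadow. In particular, the bound of Dadush and H\"ahnle cannot be attained with one segment, already in dimension~$14$.

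The polytopes of Theorem~\ref{thm:lower} have a number of facets exponential in~$n$, and we do not control their global parameter. One might still hope for a better exponent of $\delta(A)$ in exchange for a power of~$m$. A second construction rules this out.

\begin{theorem}\label{thm:global}
Fix an integer $\ell\ge2$. For every even $M\ge 2$ there is a bounded non-degenerate polytope in dimension $12\ell-6$ with $m=O(M)$ and $\delta(A)=\Omega(M^{-\ell})$, and with two vertices between which the shadow vertex algorithm computes a path of expected length $\Omega(M^{2\ell-1})$. The hidden constants depend only on~$\ell$.
\end{theorem}

Choosing $\ell>(C+1)/\e$ and letting $M$ grow gives the following consequence.

\begin{corollary}
There are no function $f$ and constants $C\ge0$ and $\e\in(0,2]$ such that the expected path length of the shadow vertex algorithm is always at most $f(n)\,m^C/\delta(A)^{2-\e}$.
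\end{corollary}

Unlike Theorem~\ref{thm:lower}, Theorem~\ref{thm:global} concerns only the random objectives of~\cite{BR}. For the global parameter we determine neither the optimal dependence on $n$ nor whether some other shadow path is always much shorter.

\paragraph{Organization of the paper}
Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:outline} explains the ideas behind the proofs. Section~\ref{sec:delta} provides tools for keeping track of~$\delta$. The three theorems are proved in Section~\ref{sec:analysis}. A surface area estimate needed for Theorem~\ref{thm:upper} is postponed to Section~\ref{sec:geometry}.

\section{The Shadow Vertex Algorithm}\label{sec:algo}

We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $t^-=\max\{-t,0\}$. Unless indicated otherwise, norms and Lipschitz constants are Euclidean. A polytope is \emph{non-degenerate} if exactly $n$ rows are tight at each vertex. The \emph{normal cone} $C(x)$ of a vertex $x$ is generated by the rows tight at~$x$, and it consists of the objectives maximized at~$x$. A \emph{wall} is a facet of a normal cone. Two vertices are neighbors if and only if their normal cones share a wall.

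\begin{definition}
Let $w_1$ and $w_2$ be interior points of $C(x_1)$ and $C(x_2)$. A walk $x_1=x^0,x^1,\dots,x^r=x_2$ along edges of $P$ is a \emph{shadow path} for $w_1$ and $w_2$ if there are $0=t_0\le\dots\le t_{r+1}=1$ such that $(1-t)w_1+tw_2\in C(x^i)$ for all $i$ and all $t\in[t_i,t_{i+1}]$.
\end{definition}

The definition allows ties to be broken arbitrarily. Multiplying $w_1$ or $w_2$ by a positive number does not change the shadow paths.

For $\sigma=1,2$, the shadow vertex algorithm sets
\[
 w_\sigma=\sum_{a\text{ tight at }x_\sigma}\lambda_{\sigma,a}\,\frac{a}{\|a\|},
\]
with independent coefficients that are uniform on $(0,1]$. It returns the shadow path for $w_1$ and $w_2$, which uses no edge twice. (In~\cite{BR} the sign of $w_1$ is reversed.) A degenerate polytope is first made non-degenerate by perturbing~$b$. The perturbed polytope has local parameter at least $\delta(A)$, so Theorem~\ref{thm:upper} gives the bound $O(n^{5/2}/\delta(A)^2)$ for all polytopes.

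\section{Outline of the Analysis}\label{sec:outline}

This section is informal, and $K$ stands for $1/\delta$.

For the upper bound we estimate, as in~\cite{DH}, the area of the walls inside the region where the random objective lies. Here this region is a parallelotope. A cone contributes much area only if its part inside the parallelotope is thin. If it is thin in $k$ directions at once, then stretching it in these directions creates a lot of volume close to the parallelotope. Steiner's formula limits this volume. As a result, the $k$-th thinnest directions contribute $O(nK^2/\sqrt k)$ area per unit volume. Summing over $k$ and multiplying by the length $O(n)$ of the segment gives $O(n^{5/2}K^2)$.

For the lower bounds, consider first a polygon with $K$ edges. As the objective moves through its normal cones, the total dual weight on every second edge rises and falls about $K$ times. In a deformed product we can add this oscillation, scaled by $1/K$, to the objective of a second polygon with $K$ edges. The scaling keeps the local parameter of order $1/K$. If the second polygon receives almost no other objective, then it is traversed in every oscillation, which gives $K^2$ steps. For this the normal cones of $x_1$ and $x_2$ must have width about $1/K$ in the new coordinates, and this is just what the parameter permits. The idea of confining all segments by thin end cones is due to Black~\cite{Black}.

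To gain the factor $n^{5/2}$, we replace the second polygon by a polytope of dimension $d=\Theta(n)$ in which one oscillation costs $d^{3/2}K$ steps, and we drive it by $dK$ oscillations. The end cones are now too wide to control every coordinate. However, they are simplicial, so any one objective can disturb only a small fraction of the coordinates.

For the global parameter, infeasible bases matter as well. We use a chain of small polygons, for which all bases can be described. We then build the thin end cones from vectors that are uniformly transversal to all subspaces spanned by rows.

\section{The Parameter \texorpdfstring{$\delta$}{delta}}\label{sec:delta}

A \emph{direction} of a set of vectors in $\RR^n$ is a unit vector orthogonal to $n-1$ linearly independent members of the set. Thus
\begin{equation}\label{eq:global}
 \delta(A)=\min\bigl\{|a^\T g|/\|a\| : a\text{ a row},\ g\text{ a direction of the rows},\ a^\T g\ne0\bigr\}.
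\end{equation}

For the rest of this section, polytopes are bounded, non-degenerate, and described by one row per facet. Every $w\in\RR^n$ then has a unique representation $w=\sum_a y_a(w)\,a$ in which all $y_a(w)\ge0$ and the rows with $y_a(w)>0$ are tight at a common vertex. We call the function $y_a$ the \emph{multiplier} of the row~$a$. It is continuous, and it is linear on each normal cone. If $a$ is tight at~$x$, then the norm of its gradient on $C(x)$ is the reciprocal of the distance from $a$ to the span of the other tight rows. Otherwise $y_a$ vanishes on $C(x)$. Hence
\begin{equation}\label{eq:local}
 1/\dloc(P)=\max_a\,\|a\|\cdot\Lip(y_a).
\end{equation}
The facets of two rows $a$ and $a'$ are disjoint if and only if $y_a y_{a'}$ is identically zero.

We record the effect of two standard operations on the multipliers. The first is a deformed product, in the spirit of~\cite{AZ}.

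\begin{lemma}\label{lem:operations}
Let $P\subseteq\RR^n$ and $Q\subseteq\RR^d$ be polytopes.
\begin{enumerate}
\item \emph{(Deformed product.)} Choose $f_a\in\RR^d$ for each row $a$ of~$P$, and let $F(w)=\sum_a y_a(w)f_a$. There is a polytope, combinatorially equivalent to $P\times Q$, with rows $(a,-f_a)$ for the rows $a$ of $P$ and $(0,c)$ for the rows $c$ of~$Q$. Their multipliers at $(w,z)$ are $y_a(w)$ and $y_c(z+F(w))$.
\item \emph{(Truncation.)} Let $a\ne a'$ be rows of $P$ whose facets meet, and let $\e>0$. Adding a suitable inequality with row $a+\e a'$ splits each normal cone having both $a$ and $a'$ as generators into two, in which the new row replaces $a$ or $a'$, respectively. Other normal cones are unchanged. The new row has multiplier $y^*=\min\{y_a,y_{a'}/\e\}$. The multipliers of $a$ and $a'$ become $y_a-y^*$ and $y_{a'}-\e y^*$, and all others are unchanged.
\end{enumerate}
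\end{lemma}

\begin{proof}
For Claim~1 take $\{(x,x'): a^\T x-f_a^\T x'\le b_a\text{ for all }a,\ x'\in\eta Q\}$ with small $\eta>0$. After the substitution $x'=\eta x''$ this is a small perturbation of the non-degenerate system for $P\times Q$, so it has the same combinatorial type. For Claim~2 add the inequality $(a+\e a')^\T x\le b_a+\e b_{a'}-\eta$. For small $\eta$ it cuts off exactly the vertices common to both facets, and it creates a vertex on each of the two edges that leave the intersection at such a vertex. In both cases the stated functions are non-negative, represent the objective, and are supported on rows tight at a common vertex.
\end{proof}

Suppose that we start from the deformed product in Claim~1 and apply further products and truncations. The map $(w,z,\dots)\mapsto z+F(w)$ sends the normal cone of each resulting vertex into a unique normal cone of~$Q$. We call the latter the \emph{image} of the vertex. The images of neighboring vertices coincide or share a wall: this holds for products, and it is preserved when normal cones are subdivided.

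\section{Analysis}\label{sec:analysis}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $n\ge2$. The length of the path is at most the number of walls met by $[w_1,w_2]$. As walls are cones, each of these meets $[w_2,w_2+w_1]$ or $[w_1,w_1+w_2]$. By symmetry it suffices to treat the first of these segments.

Fix $w_1$ and note that $\|w_1\|\le n$. Up to a null set, $w_2$ is uniform in the open parallelotope $\Pi$ spanned by the normalized rows tight at~$x_2$. The segment meets a wall $W$ if and only if $w_2\in W-[0,1]w_1$. By Fubini's theorem this has probability at most
\[
 \|w_1\|\int_0^1\frac{\vol_{n-1}(W\cap(\Pi+sw_1))}{\vol\Pi}\,\mathrm ds .
\]
By Theorem~\ref{thm:surface}, the sum of the integrands over all walls is $O(n^{3/2}/\delta^2)$ for every~$s$.
\end{proof}

\subsection{A Lower Bound for All Shadow Paths}

We begin with the polytope that will be traversed repeatedly. For $z\in\RR^d$ let $h(z)=\max_j z_j^+$.

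\begin{lemma}\label{lem:grid}
For integers $d\ge2$ and $k\ge1$ there is a bounded non-degenerate polytope $Q_{d,k}\subseteq\RR^d$ whose rows are $-e_1,\dots,-e_d$ and the \emph{grid rows} $\nu/k$, where $\nu\in\{0,\dots,k\}^d$ and $\max_j\nu_j=k$, and which has the following properties.
\begin{enumerate}
\item On each normal cone, $h$ is zero or equal to one fixed coordinate, no coordinate changes sign, and none of the functions $k(z_i^+-z_j^+)-s\,h(z)$ with $s\in\ZZ$ changes sign.
\item The multiplier of $-e_j$ is $z_j^-$. The multipliers of the grid rows sum to $h(z)$, and each is $5k$-Lipschitz with respect to the maximum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The hyperplanes $\xi_i\in\ZZ$ and $\xi_i-\xi_j\in\ZZ$ cut $\RR^d$ into simplices whose vertices are the integer points. This is Freudenthal's triangulation~\cite{Freudenthal}. Put $z_0=0$ and
\[
 G_0(z)=h(z)+\|z\|_1,\qquad
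 G_1(z)=\sum_{0\le i<j\le d}\ \sum_{s=-k}^k\bigl|k(z_i^+-z_j^+)-s\,h(z)\bigr| .
\]
The function $G_0$ is convex. Its maximal domains of linearity are the negative orthant and the cones obtained by prescribing a non-empty set $S$ of non-negative coordinates, the others being non-positive, and a largest coordinate. The function $G_1$ is continuous, and it is convex on each of these domains. It vanishes on the negative orthant. On any other domain, $kz^+/h(z)$ ranges over a face of $[0,k]^d$, and $G_1$ subdivides the domain according to Freudenthal's triangulation of this face. Each piece is a simplicial cone generated by $|S|$ grid rows and the vectors $-e_j$, $j\notin S$.

For small $\eta>0$ the function $G_0+\eta G_1$ bends strictly convexly across every common facet of two pieces. It is therefore the support function of a polytope whose normal cones are the pieces. This proves existence and Claim~1.

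Let $\spr(\xi)=\max\{0,\xi_1,\dots,\xi_d\}-\min\{0,\xi_1,\dots,\xi_d\}$. The function $(1-\spr(\xi-\nu))^+$ is affine on each simplex of the triangulation, equals $1$ at~$\nu$, and vanishes at all other integer points. So it is the barycentric coordinate of~$\nu$, and the multiplier of $\nu/k$ is
\[
 \bigl(h(z)-\spr(kz^+-h(z)\nu)\bigr)^+ .
\]
These multipliers represent $z^+$ and sum to $h(z)$. Each coordinate of $kz^+-h(z)\nu$ is $2k$-Lipschitz in the maximum norm, which gives the constant $4k+1\le5k$.
\end{proof}

The next definition describes a polytope that produces an oscillation along every admissible segment.

\begin{definition}
A \emph{clock} is a bounded non-degenerate polytope with two vertices $x_1,x_2$, two disjoint sets of rows called \emph{even} and \emph{odd}, and two rows $a_1,a_2$ called \emph{anchors}. We require that $a_\sigma$ is tight at~$x_\sigma$, and that the facets of the anchors are disjoint from each other and from the facets of all even and odd rows.

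Let $\phi_0$ and $\phi_1$ be the sums of the multipliers of the even and of the odd rows, and let $T_\sigma$ be the convex hull of the rows tight at~$x_\sigma$. The clock has \emph{$N$ beats of amplitude $\alpha>0$} if every segment from $T_1$ to $T_2$ contains points $q_0,\dots,q_N$, in this order, at which $\phi_0$ and $\phi_1$ vanish alternately, and $\phi_0+\phi_1\ge\alpha$ on $[q_0,q_N]$. It has \emph{steepness} $\Lambda$ if $\phi_0$, $\phi_1$, and all multipliers are $\Lambda$-Lipschitz.
\end{definition}

Our \emph{initial clock} is a polygon with the rows $(-1,0)$ and $(1,j)$ for $j=-2,\dots,3$. The rows with $j=-2,-1$ are tight at~$x_1$, and those with $j=2,3$ are tight at~$x_2$. The anchors are $(1,-2)$ and $(1,3)$. The row $(1,0)$ is even and the row $(1,1)$ is odd. This clock has one beat of amplitude~$1$ and steepness $O(1)$.

Now let $P$ be a clock with $N$ beats of amplitude $\alpha$ and steepness~$\Lambda$. Let $d\ge2$ be even, let $k\ge8$ be an integer, and let $0<\gamma\le1$. Split $[d]$ into halves $I$ and~$J$. Let $f_0\in\RR^d$ be $1$ on $I$ and $\frac12$ on~$J$, let $f_1$ be $\frac12$ on $I$ and $1$ on~$J$, and put
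\[
 \e=\min\{1,\ d\gamma\alpha/64\}.
\]
The \emph{$(d,k,\gamma)$-extension} of $P$ has $2d$ additional dimensions. We write its objectives as $(w,z,p)$ with $z,p\in\RR^d$, and we construct it in three steps.

\begin{enumerate}
\item Divide the rows of $Q_{d,k}$ by $\sqrt d$. Form the deformed product of $P$ with this polytope, where $f_a=\gamma f_0/\sqrt d$ for even rows, $f_a=\gamma f_1/\sqrt d$ for odd rows, and $f_a=0$ for all other rows. The new rows have the multipliers of $Q_{d,k}$, evaluated at
\begin{equation}\label{eq:zeta}
 \zeta=\sqrt d\,z+\gamma\phi_0(w)f_0+\gamma\phi_1(w)f_1 .
\end{equation}
\item Take the product with $[-1,1]^d$. The rows $c_j=(0,-e_j/\sqrt d,0)$ and $u_j=(0,0,e_j)$ have multipliers $\zeta_j^-$ and $p_j^+$.
\item For $\sigma=1,2$ and $j=1,\dots,d$, truncate the pair $(a_\sigma,u_j)$ and then the pair $(a_{\sigma,j},c_j)$, with the new rows
\[
 a_{\sigma,j}=a_\sigma+u_j\qquad\text{and}\qquad a'_{\sigma,j}=a_{\sigma,j}+\e c_j .
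\]
\end{enumerate}

The rows tight at $x_\sigma$ are neither even nor odd, so they are only padded with zeros, and we keep their names. After Step~2 they define a vertex together with all $u_j$ and~$c_j$. This shows that the truncations are possible: they successively replace $u_j$ by $a_{\sigma,j}$ and $c_j$ by $a'_{\sigma,j}$ at this vertex, and they do not affect the corresponding vertex for the other anchor. We call the resulting vertex $x'_\sigma$, and we denote the convex hull of its tight rows by~$T'_\sigma$. Every point $(w,z,p)\in T'_\sigma$ satisfies
\begin{equation}\label{eq:thin}
 w\in T_\sigma,\qquad z\le0,\qquad \|\sqrt d\,z\|_1\le\e .
\end{equation}
The cube in Step~2 gives each coordinate its own copy $a_{\sigma,j}$ of the anchor. This prevents the steep terms $\zeta_j^-/\e$ from accumulating in one multiplier.

\begin{lemma}\label{lem:steep}
The extension increases the largest norm of a row by at most~$2$. All its multipliers have Lipschitz constant
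\begin{equation}\label{eq:steep}
 O\Bigl(\Lambda+k\gamma\Lambda+k\sqrt d+\frac1{\gamma\alpha\sqrt d}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $f_a$ and $u_j$ and the rescaled rows of $Q_{d,k}$ have norm at most~$1$, which gives the first claim. The map~\eqref{eq:zeta} is $(\sqrt d+2\gamma\Lambda)$-Lipschitz from the Euclidean norm to the maximum norm. By Lemma~\ref{lem:grid}, the bound~\eqref{eq:steep} holds after Step~2.

Let $y_\sigma(w)$ be the multiplier of $a_\sigma$ in~$P$. The truncations for $\sigma$ change multipliers only where $y_\sigma(w)>0$. There $y_{3-\sigma}$, $\phi_0$, and $\phi_1$ vanish. Hence the two groups of truncations do not interact, and $\zeta=\sqrt d\,z$ wherever they have an effect. By Lemma~\ref{lem:operations}, the rows $a_{\sigma,j}$ and $a'_{\sigma,j}$ are created with the multipliers
\[
 Y_{\sigma,j}=\min\Bigl\{\Bigl(y_\sigma(w)-\sum_{i<j}p_i^+\Bigr)^+,\ p_j^+\Bigr\}
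 \qquad\text{and}\qquad
 Y'_{\sigma,j}=\min\bigl\{Y_{\sigma,j},\ \sqrt d\,z_j^-/\e\bigr\}.
\]
The final multiplier of $a_\sigma$ is $(y_\sigma(w)-\sum_{i}p_i^+)^+$. All these functions have Lipschitz constant at most
\[
 \Lambda+\sqrt d/\e\le\Lambda+\sqrt d+64/(\gamma\alpha\sqrt d).
\]
The only other multipliers that change are those of $a_{\sigma,j}$, $u_j$, and~$c_j$. They become $Y_{\sigma,j}-Y'_{\sigma,j}$, $p_j^+-Y_{1,j}-Y_{2,j}$, and $\zeta_j^--\e Y'_{1,j}-\e Y'_{2,j}$.
\end{proof}

Fix a segment from $T'_1$ to~$T'_2$. By~\eqref{eq:thin} its $w$-part runs from $T_1$ to~$T_2$. Let $\tau_0<\dots<\tau_N$ be the times at which the $w$-part passes $q_0,\dots,q_N$. Call $j\in[d]$ \emph{good} if $\sqrt d\,|z_j|\le\gamma\alpha/8$ at both ends of the segment, and hence along all of it.

\begin{lemma}\label{lem:sweep}
Fewer than $d/4$ indices are not good. During $[\tau_0,\tau_N]$ we have $\zeta_j\ge3\gamma\alpha/8$ for all good~$j$. For good $i\in I$ and $j\in J$, the values of $(\zeta_i-\zeta_j)/h(\zeta)$ at the times $\tau_0,\dots,\tau_N$ are alternately at least $3/8$ and at most $-3/8$.
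\end{lemma}

\begin{proof}
By~\eqref{eq:thin}, fewer than $2\e/(\gamma\alpha/8)\le d/4$ indices are not good. Let $\rho=\phi_0+\phi_1$, which is at least $\alpha$ during $[\tau_0,\tau_N]$. For good $j$, equation~\eqref{eq:zeta} gives $\zeta_j\ge\gamma\rho/2-\gamma\alpha/8\ge3\gamma\alpha/8$. Moreover, $h(\zeta)\le\gamma\rho$ because $z\le0$. If $\phi_1=0$, then
\[
 \zeta_i-\zeta_j\ge\gamma\rho-\gamma\alpha/8-\gamma\rho/2\ge3\gamma\rho/8 .
\]
The case $\phi_0=0$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:length}
Every shadow path from $x'_1$ to $x'_2$ has length at least $Nd^2k/32$.
\end{lemma}

\begin{proof}
Scale the two objectives so that they lie in $T'_1$ and~$T'_2$. There are at least $d^2/16$ pairs $(i,j)\in I\times J$ of good indices. Consider a vertex of the path that is optimal at some time in $[\tau_0,\tau_N]$. Its image, a normal cone of $Q_{d,k}$, contains a point whose good coordinates are all positive. By Lemma~\ref{lem:grid}, each good pair has a unique integer $s_{ij}$ with
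\[
 s_{ij}\,h(\zeta)\le k(\zeta_i-\zeta_j)\le(s_{ij}+1)\,h(\zeta)
\]
for all $\zeta$ in this image. By Lemma~\ref{lem:sweep}, every $s_{ij}$ changes by at least $3k/4-1\ge k/2$ between two consecutive times $\tau_r$ and~$\tau_{r+1}$. It remains to show that one step of the path changes at most one $s_{ij}$, and only by~$1$.

Suppose that a step during $[\tau_0,\tau_N]$ changes the image. The two images share a wall~$W$. It contains the current point~$\zeta$, at which $h>0$, and $h$ agrees with some coordinate $\zeta_l$ on~$W$. If $s_{ij}$ changes, then the inequalities above show that it changes by exactly $1$ and that $W$ is orthogonal to $k(e_i-e_j)-se_l$ for some integer~$s$. This vector is non-zero. If a second good pair $(i',j')$ changes, then
\[
 k(e_i-e_j)-se_l=\kappa\bigl(k(e_{i'}-e_{j'})-s'e_l\bigr)
\]
for some $\kappa$ and $s'$, because $W$ has dimension $d-1$. Summing the coordinates gives $s=\kappa s'$. Hence $e_i-e_j=\kappa(e_{i'}-e_{j'})$, and the two pairs are equal.
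\end{proof}

For $d=2$ the construction can be iterated.

\begin{lemma}\label{lem:iterate}
Two further truncations turn the $(2,k,\gamma)$-extension into a clock with at least $Nk/2$ beats of amplitude $\gamma\alpha/4$, whose steepness is bounded by~\eqref{eq:steep}. They do not increase the largest norm of a row.
\end{lemma}

\begin{proof}
For $\sigma=1,2$ truncate the pair $(a'_{\sigma,1},a'_{\sigma,2})$ with the row $a'_{\sigma,1}+a'_{\sigma,2}$, and divide this row by~$2$. It is the new anchor, and it replaces $a'_{\sigma,2}$ at~$x'_\sigma$. This only shrinks $T'_\sigma$, and it increases the largest Lipschitz constant by at most a constant factor. Call the row that comes from a grid row $\nu/k$ even or odd according to the parity of $\nu_1-\nu_2$. No other row is even or odd.

The multiplier of the new anchor is positive only where $y_\sigma(w)>0$ and $\zeta_1,\zeta_2<0$. There the multipliers of the other new anchor and of all grid rows vanish, so we have a clock. Each normal cone of $Q_{2,k}$ has at most one even and at most one odd generator. Thus the new functions $\phi_0$ and $\phi_1$ also satisfy~\eqref{eq:steep}.

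By Lemma~\ref{lem:sweep} both indices are good. During $[\tau_0,\tau_N]$ the new sum $\phi_0+\phi_1$ equals $h(\zeta)\ge\gamma\alpha/4$. Between consecutive times $\tau_r$, the continuous function $k(\zeta_1-\zeta_2)/h(\zeta)$ passes through all integers of absolute value at most $3k/8$, alternately downwards and upwards. When it equals an integer~$s$, the point $\zeta$ is a multiple of the grid row with $\nu_1-\nu_2=s$, so $\phi_0$ or $\phi_1$ vanishes according to the parity of~$s$. This gives $2\lfloor3k/8\rfloor N\ge Nk/2$ beats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d$ be the largest even integer with $2d+10\le n$. Then $d\ge2$ and $d\ge n/9$. Let $K\ge8d$ be an integer. Starting from the initial clock, apply Lemma~\ref{lem:iterate} twice.
\begin{itemize}
\item The parameters $(2,K,1)$ give at least $K/2$ beats of amplitude $1/4$ and steepness $O(K)$.
\item The parameters $(2,4d,1/d)$ then give at least $Kd$ beats of amplitude $1/(16d)$ and steepness $O(K+d)=O(K)$.
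\end{itemize}
This clock has dimension~$10$. Take its $(d,k,1/k)$-extension with $k=\lceil K/\sqrt d\,\rceil\ge8$. By Lemma~\ref{lem:steep}, all rows have norm $O(1)$ and all multipliers have Lipschitz constant $O(K+k\sqrt d)=O(K)$. By~\eqref{eq:local}, the local parameter is at least $1/(CK)$ for an absolute constant~$C$. By Lemma~\ref{lem:length}, every shadow path between the two distinguished vertices has length at least
\[
 Kd\cdot d^2k/32\ge d^{5/2}K^2/32 .
\]
To reach dimension~$n$, take the product with a cube. This preserves the local parameter, and shadow paths in the product project to shadow paths once repeated vertices are removed. Finally choose $K=\lfloor1/(C\delta)\rfloor$, which is at least $8d$ if $\delta\le c/n$ and $c$ is small enough.
\end{proof}

The same lemmas show that quadratic growth in $1/\dloc$ does not require many facets.

\begin{corollary}
Fix an integer $\ell\ge1$. For every integer $M\ge8$ there is a bounded non-degenerate polytope in dimension $8\ell+2$ with $O(M)$ facets and $\dloc=\Omega(M^{-\ell})$, and with two vertices between which every shadow path has length $\Omega(M^{2\ell})$. The hidden constants depend only on~$\ell$.
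\end{corollary}

\begin{proof}
Extend the initial clock $\ell$ times with $(2,M,1)$ and then $\ell$ times with $(2,M,1/M)$, using Lemma~\ref{lem:iterate} between the extensions. After the first $\ell$ steps the steepness is $O(M^\ell)$ and the amplitude is $\Omega(1)$. In each remaining step $k\gamma=1$ and $1/(\gamma\alpha)=O(M^\ell)$, so~\eqref{eq:steep} stays $O(M^\ell)$. Apply Lemma~\ref{lem:length} to the last step.
\end{proof}

\subsection{A Lower Bound for the Global Parameter}

In this subsection hidden constants depend on $\ell$ but not on~$M$. Let $L=2\ell-1$ and $D=2L$. We group the coordinates of $\RR^D$ into $L$ \emph{levels}, and we denote the two unit vectors of level $l$ by $e_l$ and~$e'_l$. Let $\chi_j\in\{0,1\}$ be the parity of~$j$, let $\beta_l=(8M)^{1-l}$, and let
\[
 \gamma_l=1/M\ \text{ for }l<\ell,\qquad \gamma_l=1\ \text{ for }\ell\le l<L,\qquad\gamma_L=0 .
\]
Let $S$ be a polygon with the rows $(\pm1,0)$, $(0,-1)$, and $(j/M,1)$ for $j=0,\dots,M$. Iterating the deformed product on $L$ copies of~$S$, we obtain a polytope $Q\subseteq\RR^D$ with the rows
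\[
 \pm e_l,\qquad-e'_l,\qquad a_{l,j}=\tfrac jM\,e_l+e'_l-\gamma_l\chi_j\,e_{l+1}\qquad(l\in[L],\ 0\le j\le M),
\]
where $e_{L+1}=0$. At the objective $\sum_l(\theta_le_l+\rho_le'_l)$, the rows of level $l$ have the multipliers of $S$ evaluated at $(\tilde\theta_l,\rho_l)$, where
\begin{equation}\label{eq:chain}
 \tilde\theta_1=\theta_1,\qquad\tilde\theta_{l+1}=\theta_{l+1}+\gamma_l\,\psi(\tilde\theta_l,\rho_l).
\end{equation}
Here $\psi$ is the sum of the multipliers of the rows $(j/M,1)$ of $S$ with odd~$j$.

Let $\A$ consist of the rows of $Q$ and the vectors $\beta_le'_l$ for $l<\ell$. We order the coordinates by listing the levels as $\ell,\ell+1,\dots,L,\ell-1,\dots,1$, with $e_l$ before $e'_l$ in each level.

\begin{lemma}\label{lem:directions}
Let $g$ be a direction of~$\A$. Its first non-zero coordinate has absolute value $\Omega(1)$, and every non-zero value $|a^\T g|$ with $a\in\A$ is $\Omega(M^{-\ell})$.
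\end{lemma}

\begin{proof}
Note that $e'_l=a_{l,0}$. If for some $l$ no $a_{l,j}$ is orthogonal to~$g$, then the equations that determine $g$ do not involve the coordinate~$e'_l$. Hence $g=\pm e'_l$, and both claims are clear. Otherwise choose for each $l$ an index $j_l$ with $a_{l,j_l}^\T g=0$. With $s_l=e_l^\T g$ we have
\begin{equation}\label{eq:values}
 a_{l,j}^\T g=(j-j_l)\,s_l/M-(\chi_j-\chi_{j_l})\,\gamma_ls_{l+1}.
\end{equation}
For $j=0$ this expresses the remaining coordinates of $g$ through $s=(s_1,\dots,s_L)$, and it shows that $\|s\|=\Omega(1)$.

By~\eqref{eq:values}, the vector $s$ is determined up to scaling by equations of two kinds: $s_l=0$, and $i\,s_l=M\gamma_ls_{l+1}$ with $l<L$ and an integer $1\le|i|\le M$. Equations of the second kind link the levels into intervals, and the system decomposes over these intervals. On each interval a solution vanishes everywhere or nowhere. As the solution space is a line, the support of $s$ is exactly one of the intervals. Within it, each step away from level $\ell$ multiplies $|s_l|$ by a factor in $[1/M,1]$. So the non-zero entry closest to level $\ell$ has absolute value $\Omega(1)$, and every non-zero entry satisfies $|s_l|=\Omega(M^{-|l-\ell|})$.

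By~\eqref{eq:values}, the entry closest to level $\ell$ is the first non-zero coordinate of~$g$, with one possible exception. If the support starts at a level $l>\ell$, then the coordinate $e'_{l-1}$ comes earlier, and its value is $0$ or~$s_l$. This proves the first claim.

If $s_l\ne0$, then $\gamma_ls_{l+1}$, and hence~\eqref{eq:values}, is an integer multiple of $s_l/M$. If $s_l=0$, then~\eqref{eq:values} is an integer multiple of $\gamma_ls_{l+1}$. In both cases a non-zero value of~\eqref{eq:values} has absolute value $\Omega(M^{-1-|l-\ell|})$. The second claim follows because $|l-\ell|\le\ell-1$ for all~$l$, and $\beta_lM^{-1-(\ell-l)}=\Omega(M^{-\ell})$ for $l<\ell$.
\end{proof}

Next we choose the vectors from which the thin end cones are built. Fix a $2D\times D$ matrix~$H$, independent of~$M$, whose entries have absolute values in $[1,2]$ and whose square submatrices are all invertible. Such a matrix exists for every sign pattern. Multiply its $i$-th column by $\eta^i$, where the columns follow the above order of the coordinates and $\eta\in(0,1/4]$. Let $R$ be the set of rows of the result, split into two sets $R_1$ and $R_2$ of size~$D$. We prescribe the signs as follows: all coordinates $e'_l$ are positive and all coordinates $e_l$ are negative, except that the coordinate $e_1$ is positive in~$R_2$.

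\begin{lemma}\label{lem:transversal}
The following holds if $\eta$ is a sufficiently small constant, depending only on~$\ell$.
\begin{enumerate}
\item Let $E$ be the orthogonal complement of a subset of~$\A$, and let $R'$ be a matrix whose rows are $\dim E$ distinct members of~$R$. Then $\|R'g\|=\Omega(\|g\|)$ for all $g\in E$.
\item Let $g$ be a direction of $\A\cup R$. Every non-zero value $|r^\T g|$ with $r\in R$ is $\Omega(1)$, and every non-zero value $|a^\T g|$ with $a\in\A$ is $\Omega(M^{-\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(g_i)_{i\in X}$ be the basis of $E$ in reduced echelon form. That is, the first non-zero coordinate of $g_i$ is a $1$ in position~$i$, and $g_i$ vanishes in the other positions of~$X$. The vector $g_i$ spans the subspace of $E$ on which these other coordinates vanish. As $\A$ contains all coordinate vectors, $g_i$ is a multiple of a direction of~$\A$. By Lemma~\ref{lem:directions} its entries are $O(1)$, independently of~$\eta$. Therefore
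\[
 r^\T g_i=\eta^i\bigl(H_{r,i}+O(\eta)\bigr)\qquad\text{for all }r\in R .
\]
For a small constant~$\eta$, the square matrix $(r^\T g_i)_{r\in R',\,i\in X}$ thus has an inverse of norm $O(1)$. This is Claim~1.

In Claim~2, the vector $g$ lies in a space $E$ as above and satisfies $R'g=0$ for some $\dim E-1$ members $R'$ of~$R$. If $r^\T g\ne0$, apply Claim~1 to $R'\cup\{r\}$. If $a^\T g\ne0$, then some $g_i$ is not orthogonal to~$a$. Write $g=\kappa g_i+g'$ with $g'\in E\cap a^\perp$. Claim~1 for the space $E\cap a^\perp$ gives
\[
 \|g'\|=O(\|R'g'\|)=O(|\kappa|\,\|R'g_i\|)=O(|\kappa|).
\]
As $\|g\|=1$, we get $|\kappa|=\Omega(1)$. By Lemma~\ref{lem:directions}, $|a^\T g|=|\kappa|\,|a^\T g_i|=\Omega(M^{-\ell})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{The polytope.} Let $B_1$ consist of the \emph{strong} vectors $\beta_le'_l$ for $l<\ell$ and of $D-\ell+1$ \emph{weak} vectors $\beta_\ell r/D$ with distinct $r\in R_1$. Define $B_2$ in the same way from~$R_2$, but replace the strong vector $e'_1$ by $a_{1,M}=e_1+e'_1$. Both sets are bases of $\RR^D$ by Claim~1 of Lemma~\ref{lem:transversal}. As $\|r\|_1\le1$ for $r\in R$, the $\ell_1$-norms of the weak vectors in $B_\sigma$ sum to at most~$\beta_\ell$.

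The set $B_1$ lies in the cone generated by all $-e_l$ and $a_{l,0}$. The set $B_2$ lies in the cone in which the two generators of level~$1$ are replaced by $e_1$ and $a_{1,M}$; here we use $\eta^i\ge2\eta^{i+1}$. These are the normal cones of two vertices $z_1$ and $z_2$ of~$Q$.

Scale $Q$ to have Euclidean diameter less than $1/2$. Take its product with a cube that has one variable $p_{\sigma,v}\in[-1,0]$ for each $\sigma\in\{1,2\}$ and $v\in B_\sigma$. Add the inequalities
\[
 p_{\sigma,v}+v^\T(x-z'_\sigma)\le0,
\]
where $z'_\sigma$ is an interior point of $Q$ close to~$z_\sigma$. The resulting polytope $P$ has dimension $3D=12\ell-6$ and $O(M)$ rows. Let $x_\sigma$ be the point with $x=z'_\sigma$, with all $p_{\sigma,v}=0$, and with all $p_{3-\sigma,v}=-1$. Exactly $3D$ rows are tight there, and they are independent because $B_\sigma$ is a basis. So $x_\sigma$ is a non-degenerate vertex. A tiny generic perturbation of the right-hand side makes all of $P$ non-degenerate and preserves the tight rows of these two vertices.

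For $z'_\sigma=z_\sigma$ the added inequalities would be redundant. A sufficiently small change of the right-hand side creates no new feasible basis. Therefore the $x$-part of each normal cone of $P$ lies in a normal cone of~$Q$.

\emph{The parameter.} Let $(g,p)$ be a direction of the rows of~$P$. The variable $p_{\sigma,v}$ occurs only in the forms $\pm p_{\sigma,v}$ and $p_{\sigma,v}+v^\T x$. If none of them vanishes on $(g,p)$, then $(g,p)$ is the coordinate vector of this variable up to sign, and all rows take values in $\{0,\pm1\}$. Otherwise $p_{\sigma,v}\in\{0,-v^\T g\}$ for all $\sigma$ and~$v$. Then $\|g\|=\Omega(1)$, and eliminating $p$ from the defining equations shows that $g/\|g\|$ is a direction of $\A\cup R$. Every row takes one of the values $0$, $a^\T g$ with $a\in\A$, or $\pm v^\T g$ with $v\in B_1\cup B_2$. By Lemma~\ref{lem:transversal}, the non-zero ones have absolute value $\Omega(M^{-\ell})$. All rows have norm at most~$2$, so~\eqref{eq:global} gives $\delta(A)=\Omega(M^{-\ell})$.

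\emph{The path.} The $x$-part of the random objective $w_\sigma$ is
\[
 \sum_{v\in B_\sigma}\frac{\lambda_{\sigma,v}}{\sqrt{1+\|v\|^2}}\,v .
\]
With probability $4^{1-\ell}$ we have $\lambda_{\sigma,v}\ge1/2$ for all strong vectors, and their coefficients then lie in $[1/4,1]$. Assume this event. We claim that along the whole segment $\rho_l>0$ for all $l$ and
\begin{equation}\label{eq:drive}
 \theta_{l+1}\le0,\qquad\gamma_l\rho_l\ge\rho_{l+1}-\theta_{l+1}\qquad\text{for all }l<L .
\end{equation}
These conditions are linear, so it suffices to check them at the two ends. The sign conditions hold by construction. For $l<\ell$ we have
\[
 \gamma_l\rho_l\ge\beta_l/(4M)=2\beta_{l+1}\ge\beta_{l+1}+\beta_\ell\ge\rho_{l+1}-\theta_{l+1}.
\]
For $l\ge\ell$ only weak vectors contribute. The coordinates $e'_l,e_{l+1},e'_{l+1}$ are consecutive in our order, and $\eta^i\ge2\eta^{i+1}+2\eta^{i+2}$. Hence each weak vector satisfies~\eqref{eq:drive}, and the claim follows.

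The functions $q_l=\tilde\theta_l/\rho_l$ are continuous along the segment. We have $q_1\le0$ at its start and $q_1\ge1$ at its end. If $q_l=j/M$ with $0\le j\le M$, then $\psi(\tilde\theta_l,\rho_l)=\chi_j\rho_l$. By~\eqref{eq:chain} and~\eqref{eq:drive}, this implies $q_{l+1}\le0$ for even $j$ and $q_{l+1}\ge1$ for odd~$j$. Thus each traversal of $[0,1]$ by~$q_l$, in either direction, causes $M$ successive traversals by~$q_{l+1}$. So $q_L$ makes at least $M^{L-1}$ traversals. In each of them $(\tilde\theta_L,\rho_L)$ visits the interiors of $M$ normal cones of~$S$. Each normal cone of $P$ is mapped into a single normal cone of~$S$, so each traversal takes at least $M-1$ steps. The expected length is therefore at least $4^{1-\ell}M^{L-1}(M-1)=\Omega(M^{2\ell-1})$.
\end{proof}

\section{Some Convex Geometry}\label{sec:geometry}

It remains to prove the estimate used for Theorem~\ref{thm:upper}. Let $n\ge2$, and let $v_1,\dots,v_n\in\RR^n$ be unit vectors, each at distance at least $\delta$ from the span of the others. Let $\Pi$ be a translate of $\{\sum_j\mu_jv_j:\mu\in(0,1)^n\}$. We write $\BB$ for the unit ball of $\RR^n$ and $\omega_l$ for the volume of the unit ball of~$\RR^l$.

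\begin{lemma}\label{lem:steiner}
Let $V(r)=\vol(\Pi+r\BB)/\vol\Pi$. Then $V'(0)\le2n/\delta$, and $V(\delta k^{3/2}/n)\le e^{8k}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
For $X\subseteq[n]$ let $\Pi_X$ be the parallelotope spanned by the $v_j$ with $j\notin X$. For a parallelotope, Steiner's formula (see~\cite{Schneider}) reads
\[
 \vol(\Pi+r\BB)=\sum_{X\subseteq[n]}\omega_{|X|}\,r^{|X|}\vol_{n-|X|}(\Pi_X).
\]
Adding the missing vectors one at a time shows that $\vol\Pi\ge\delta^{|X|}\vol_{n-|X|}(\Pi_X)$. Hence $V(r)\le\sum_l\binom nl\omega_l(r/\delta)^l$, and the first claim follows from $V(0)=1$ and $\omega_1=2$.

For the second claim use $\binom nl\le(en/l)^l$ and $\omega_l\le(2\pi e/l)^{l/2}$. With $c_0=e(2\pi)^{1/3}<5.1$, the term with index $l\ge1$ is at most $(c_0k/l)^{3l/2}\le((c_0k)^l/l!)^{3/2}$. So the sum is at most $\bigl(\sum_{l\ge0}(c_0k)^l/l!\bigr)^{3/2}=e^{3c_0k/2}\le e^{8k}$.
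\end{proof}

\begin{theorem}\label{thm:surface}
Let $P\subseteq\RR^n$ be non-degenerate with $\dloc(P)\ge\delta$. Then
\[
 \sum_{W\text{ wall of }P}\vol_{n-1}(W\cap\Pi)=O(n^{3/2}/\delta^2)\cdot\vol\Pi .
\]
\end{theorem}

\begin{proof}
Let $x$ range over the vertices for which $D_x=C(x)\cap\Pi$ is non-empty. The numbers $p_x=\vol D_x/\vol\Pi$ are positive and sum to at most~$1$. For each $x$ write the points of $C(x)$ as $\sum_iy_ia_i$, where $a_1,\dots,a_n$ are the normalized tight rows. Let $\bar y_{x,i}$ be the mean of $y_i$ over~$D_x$, and number the rows so that $\bar y_{x,1}\le\dots\le\bar y_{x,n}$. It suffices to bound the sum of all
\[
 S_{x,k}=\vol_{n-1}(D_x\cap\{y_k=0\})/\vol\Pi .
\]

We first treat $k=1$. The volume of $D_x+[0,r]a_1$ exceeds that of $D_x$ by $r$ times the area of the projection of $D_x$ to~$a_1^\perp$. This excess is at least $r\delta S_{x,1}\vol\Pi$. The added part lies in $C(x)$ and in $(\Pi+r\BB)\setminus\Pi$. Normal cones have disjoint interiors, so $r\delta\sum_xS_{x,1}\le V(r)-1$. Letting $r\to0$, we obtain
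\begin{equation}\label{eq:first}
 \sum_xS_{x,1}\le2n/\delta^2 .
\end{equation}

Now let $k\ge2$. Let $Y$ be the distance of a uniform point of $D_x$ from the hyperplane $\{y_k=0\}$. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $t\mapsto\Pr[Y>t]$ is log-concave. Its value at $0$ is~$1$, and its right derivative there is at most $-S_{x,k}/p_x$. Hence $\Pr[Y>t]\le\exp(-tS_{x,k}/p_x)$, and integration gives $S_{x,k}\,\mathbf E[Y]\le p_x$. Since $Y\ge\delta y_k$, we conclude that
\begin{equation}\label{eq:mean}
 S_{x,k}\le\frac{p_x}{\delta\,\bar y_{x,k}} .
\end{equation}

We show that $\bar y_{x,k}$ is rarely small. Fix $t>0$, and put $r=\delta k^{3/2}/n$ and $\theta=r/(2kt)$. If $\bar y_{x,k}\le t$, then by Markov's inequality at least half of the volume of $D_x$ satisfies $y_1+\dots+y_k\le2kt$. On this part multiply $y_1,\dots,y_k$ by $1+\theta$. Each point stays in $C(x)$ and moves by at most $2kt\theta=r$, while the volume grows by the factor $(1+\theta)^k\ge\theta^k$. Using disjointness again, and then Lemma~\ref{lem:steiner}, we get
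\[
 \sum_{x:\ \bar y_{x,k}\le t}p_x\le2\,\theta^{-k}\,V(r)\le(s_kt)^k,
 \qquad\text{where }s_k=\frac{4e^8n}{\delta\sqrt k}.
\]
Consequently,
\[
 \sum_x\frac{p_x}{\bar y_{x,k}}
 =\int_0^\infty\sum_{x:\ \bar y_{x,k}\le1/s}p_x\ \mathrm ds
 \le\int_0^\infty\min\{1,(s_k/s)^k\}\,\mathrm ds\le2s_k .
\]
Together with~\eqref{eq:first} and~\eqref{eq:mean}, this yields
\[
 \sum_x\sum_{k=1}^nS_{x,k}\le\frac{2n}{\delta^2}+\frac{8e^8n}{\delta^2}\sum_{k=2}^n\frac1{\sqrt k}
 =O\Bigl(\frac{n^{3/2}}{\delta^2}\Bigr).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} N.~Amenta and G.~M. Ziegler.
Deformed products and maximal shadows of polytopes.
In \emph{Advances in Discrete and Computational Geometry}, Contemporary Mathematics 223, pages 57--90, 1999.

\bibitem{Black} A.~E. Black.
Exponential lower bounds for many pivot rules for the simplex method.
arXiv:2403.04886, 2024.

\bibitem{BC} A.~E. Black and F.~Criado.
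Random shadows of fixed polytopes.
arXiv:2406.06936, 2024.

\bibitem{BX} A.~E. Black and L.~Xue.
Any proof of polynomial Hirsch must be completely incoherent.
arXiv:2607.11628, 2026.

\bibitem{BDEHN} N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier.
On sub-determinants and the diameter of polyhedra.
\emph{Discrete \& Computational Geometry}, 52(1):102--115, 2014.

\bibitem{BGR} T.~Brunsch, A.~Gro{\ss}wendt, and H.~R\"oglin.
Solving totally unimodular LPs with the shadow vertex algorithm.
In \emph{Proceedings of STACS}, 2015. arXiv:1412.5381.

\bibitem{BR} T.~Brunsch and H.~R\"oglin.
Finding short paths on polytopes by the shadow vertex algorithm.
In \emph{Proceedings of ICALP, Part~I}, pages 279--290, 2013. arXiv:1304.7235.

\bibitem{DH} D.~Dadush and N.~H\"ahnle.
On the shadow simplex method for curved polyhedra.
\emph{Discrete \& Computational Geometry}, 56, 2016. Theorem numbers refer to arXiv:1412.6705.

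\bibitem{Freudenthal} H.~Freudenthal.
Simplizialzerlegungen von beschr\"ankter Flachheit.
\emph{Annals of Mathematics}, 43:580--582, 1942.

\bibitem{Prekopa} A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{Schneider} R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\end{thebibliography}

\end{document}
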